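# A Minimax View of Double-Weighting for Joint Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often learned from several sources whose distributions differ from the one found at testing. Double-weighting corrects such shifts by weighting both training and testing samples. However, its generalization bound decays as $n^{-1/2}$ and grows with the largest density ratio and with the norm of the parameters. This paper determines, up to logarithmic factors, the best excess risk attainable under every joint shift of instances and labels with known weights. The result covers 0-1-loss and log-loss, and any number of sources, labels, and testing instances. It needs no condition on supports, density ratios, or norms. With bounded ratios, the log-loss rate improves to $n^{-1}$. With a known testing marginal, the largest ratio at each instance can be discarded. With heavy-tailed ratios, testing instances can change the exponent of the optimal rate.

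## 1 Introduction

The standard theory of supervised classification uses one distribution for training and testing. In practice, the frequencies of instances and labels change, and they often change jointly. For instance, a hospital may seldom record one diagnosis for young patients and another for old patients. Its records are then affected by a shift that is neither a covariate shift nor a label shift.

The usual correction weights training samples by a density ratio, and it deteriorates when that ratio is large (Cortes et al., 2010). Segovia-Martín et al. (2023) proposed weighting the testing instances too. Segovia-Martín et al. (2025) extended this approach to joint shifts with multiple sources and proved a generalization bound for it. That bound requires bounded ratios and has no matching lower bound. Appendix A reviews other related work.

This paper finds the optimal form of that bound. The upper bounds use the testing instances in place of the training samples of one label, which may vary from instance to instance. The lower bounds show that no method extracts substantially more from the data. Our contributions are the following.

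1. We prove generalization bounds for arbitrary joint shifts that involve no parameter norm and allow infinite density ratios (Theorem 3.1).
2. In the setting of Segovia-Martín et al. (2025), we obtain the rate $n^{-1}$ for log-loss, up to logarithms. For both losses, we also obtain bounds that depend only on the mean of the second-largest ratio (Corollary 3.2).
3. We prove lower bounds that match, up to logarithms, for every shift and every convex family of shifts with the same weights (Theorem 4.1).
4. We obtain the optimal exponents for a class of heavy-tailed joint shifts (Corollary 4.2).

**Notation.** The letter $c$ stands for universal constants that may change between lines; $\mathbf e_y$ is a canonical basis vector; $1\{\cdot\}$ is an indicator; and $u(\mathcal A)=\sum_{y\in\mathcal A}u_y$ for a vector $\mathbf u$. All functions are measurable.

## 2 Preliminaries

This section sets up the problem and recalls the bound to be improved.

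### 2.1 Problem setup

Instances lie in a standard Borel space $\mathcal X$ and labels in $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. A rule $\mathrm h$ assigns label $y$ to $x$ with probability $\mathrm h(y|x)$. Its loss $\ell_{\mathrm h}(x,y)$ is $1-\mathrm h(y|x)$ for 0-1-loss and $-\log \mathrm h(y|x)$ for log-loss. Its risk is $R(\mathrm h)=\mathbb E_{\mathrm p_{\rm te}}\ell_{\mathrm h}$.

The learner receives $n_s$ labeled samples from each source $\mathrm p_s$, $s=1,\dots,S$, and $t$ instances from $\mathrm p_{\rm te}(x)$, all independent. We allow $t=0$, and $t=\infty$ means that $\mathrm p_{\rm te}(x)$ is known. The learner knows the pooled ratio

$$r(x,y)=\frac{\mathrm p_{\rm te}(x,y)}{\sum_{s}n_s\mathrm p_s(x,y)}\in[0,\infty],\tag{1}$$

whose value is arbitrary where both densities vanish. The reference weights $\alpha_s,\beta_s$ of Segovia-Martín et al. (2025) determine $r$, because $\alpha_s\mathrm p_{\rm te}=\beta_s\mathrm p_s$.

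### 2.2 Minimax risk classifiers

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$, $m\ge2$, be any feature mapping. A parameter $\boldsymbol\mu$ gives scores $v_y=\Phi(x,y)^{\rm T}\boldsymbol\mu$. Let

$$\varphi_{01}(\mathbf v)=1+\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{v(\mathcal C)-1}{|\mathcal C|},\qquad \varphi_{\log}(\mathbf v)=\log\sum_y e^{v_y}.$$

Minimax risk classifiers (MRCs) use the rule $\mathrm h_{\boldsymbol\mu}(y|x)=(v_y-\varphi_{01}(\mathbf v)+1)_+$ for 0-1-loss, which is the Euclidean projection of $\mathbf v$ onto the simplex. For log-loss, $\mathrm h_{\boldsymbol\mu}$ is the softmax of $\mathbf v$. The smallest minimax risk is

$$R^\infty=\inf_{\boldsymbol\mu}F(\boldsymbol\mu),\qquad F(\boldsymbol\mu)=\mathbb E_{\mathrm p_{\rm te}}\{\varphi_\ell(\mathbf v)-v_y\}.\tag{2}$$

The integrand is at least $\ell_{\mathrm h_{\boldsymbol\mu}}(x,y)\ge0$. Hence $F$ is always defined and $R(\mathrm h_{\boldsymbol\mu})\le F(\boldsymbol\mu)$.

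### 2.3 Novelty with respect to existing double-weighting bounds

Let $n_s=n$, $t=\infty$, $\|\Phi\|_\infty\le M$, and $B=\sup \mathrm p_{\rm te}/\sum_s\mathrm p_s$. Theorem 4.2 of Segovia-Martín et al. (2025) concerns weights clipped at $B/\sqrt D$. Apart from a regularization term, it bounds $R(\mathrm h_{\boldsymbol\mu^*})-R^\infty$ with probability $1-\delta$ by

$$M\|\boldsymbol\mu^\infty-\boldsymbol\mu^*\|_1\sqrt{\frac{2B^2}{Dn}\log\frac{2m}{\delta}},\tag{3}$$

where $\boldsymbol\mu^*$ is the learned parameter and $\boldsymbol\mu^\infty$ minimizes $F$. There, $R^\infty$ and both parameters refer to the mapping $(\alpha_1\Phi,\dots,\alpha_S\Phi)$, so they change with $D$.

Our bounds hold for every feature mapping. They therefore apply to that same benchmark, with dimension $Sm$. They also apply to the benchmark of the unweighted mapping $\Phi$, for which they account for the whole cost of clipping.

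## 3 Double-Weighting with Pivots for Joint Distribution Shifts

This section introduces the risk estimates, the learning methods, and their guarantees.

### 3.1 Weights and pivots

We regard a testing instance as a sample with the dummy label $0$, and set $r(x,0)=1/t$. For $C>0$, let

$$\beta=\min(r,C),\qquad\alpha=\min(1,C/r),\qquad\rho=\min(1,r/C).$$

We write $\rho_y$ for $\rho(x,y)$. For $f$ on $\mathcal X\times\{0,\dots,K\}$, let

$$\hat Pf=\sum_i\beta(\xi_i)f(\xi_i),\qquad \bar Pf=\mathbb E_{\mathrm p_{\rm te}}\{f(x,y)+f(x,0)\},$$

where $\xi_i$ runs over all training and testing samples. If $t=\infty$, the testing part of $\hat Pf$ is $\mathbb E_{\mathrm p_{\rm te}}f(x,0)$. By (1), $\mathbb E\hat Pf=\bar P(\alpha f)$.

A *pivot* is a function $k:\mathcal X\to\{0,\dots,K\}$. For $f$ on $\mathcal X\times\mathcal Y$, extended by $f(x,0)=0$, define

$$Tf(x,y)=f(x,y)-f(x,k(x))\ \text{ for }y\in\mathcal Y,\qquad Tf(x,0)=f(x,k(x)).$$

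Then $\bar PTf=\mathbb E_{\mathrm p_{\rm te}}f$, and we estimate risks by $\hat R(\mathrm h)=\hat PT\ell_{\mathrm h}$. Training samples with label $k(x)$ do not contribute to this estimate. The choice $k=0$ gives clipped reweighting. A constant nonzero pivot gives the estimate used in positive-unlabeled learning (du Plessis et al., 2015).

### 3.2 Learning using pivots

Fix $C\in(0,1/2]$. Each method follows a *plan*, chosen before seeing the samples, that has a pointwise cost $\chi(x,y)$. All minimizations below need only be accurate to within $C$.

**Log-loss.** A plan is a pivot, and its cost is

$$\chi(x,y)=\begin{cases}1\{r(x,y)>C\}&\text{if }k(x)=0,\\(\rho_y+\rho_0)1\{y\ne k(x)\}&\text{otherwise.}\end{cases}\tag{4}$$

Let $\mathrm g_{\boldsymbol\mu}=(1-C)\mathrm h_{\boldsymbol\mu}+C/K$. If $\rho_0=1$, we first replace $\mathrm h_{\boldsymbol\mu}(\cdot|x)$ by $\mathbf e_{k(x)}$ wherever $k(x)\ne0$. Following the star algorithm of Audibert (2007), let $\hat{\mathrm g}$ minimize $\hat R$ over the rules $\mathrm g_{\boldsymbol\mu}$. The output $\hat{\mathrm h}$ minimizes $\hat R$ over the rules $(1-\gamma)\hat{\mathrm g}+\gamma \mathrm g_{\boldsymbol\mu}$, with $\gamma\in[0,1]$ and $\boldsymbol\mu\in\mathbb R^m$.

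**0-1-loss.** A plan assigns to each $x$ a pivot $k$, a fallback label $j\in\mathcal Y$, and a set $\mathcal N\subseteq\mathcal Y\setminus\{k\}$ with $\rho_0|\mathcal N|\le1$. We require $\mathcal N=\emptyset$ if $k\in\{0,j\}$, and $k=0$ if $\rho_0=1$. Let $\theta=\rho_j$ if $j\ne k$, and $\theta=\rho_0$ if $j=k$. The cost is

$$\chi(x,y)=\rho_y1\{y\notin\{j,k\}\}+\theta1\{y\ne j\}+\rho_01\{k\notin\{0,j\}\}\big(1\{y\notin\mathcal N\}+|\mathcal N|1\{y=k\}\big).\tag{5}$$

Let $\mathrm g_{\boldsymbol\mu}(\cdot|x)$ equal $\mathbf e_j$ where $\theta=1$, and $\mathrm h_{\boldsymbol\mu}(\cdot|x)$ elsewhere. We move probability from label $y'$ to label $y$ at the rate

$$A(y',y)=\theta1\{y=j\ne y'\}+\rho_01\{y'=k,\ y\in\mathcal N\}.$$

The rows of $A$ sum to at most $2$, so that

$$\mathrm g^\gamma_{\boldsymbol\mu}(y|x)=\mathrm g_{\boldsymbol\mu}(y|x)+\gamma\sum_{y'}\big(\mathrm g_{\boldsymbol\mu}(y'|x)A(y',y)-\mathrm g_{\boldsymbol\mu}(y|x)A(y,y')\big)\tag{6}$$

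is a rule for $0\le\gamma\le1/2$. Let $\hat{\boldsymbol\mu}$ minimize $\hat R(\mathrm g^{1/4}_{\boldsymbol\mu})$. The output is $\hat{\mathrm h}=\mathrm g^{1/2}_{\hat{\boldsymbol\mu}}$. The first half of the transfer offsets the estimation error of the competitor, and the second half offsets that of $\hat{\boldsymbol\mu}$.

### 3.3 Generalization bounds

**Theorem 3.1.** *Consider any sources, testing distribution, feature mapping, $C\in(0,1/2]$, and plan. Let $\bar\chi=\mathbb E_{\mathrm p_{\rm te}}\chi$, $L=\log(K/C)$, and $\Lambda=mL+\log(2/\delta)$. With probability at least $1-\delta$,*

$$R(\hat{\mathrm h})-R^\infty\le R(\hat{\mathrm h})-\inf_{\boldsymbol\mu}R(\mathrm h_{\boldsymbol\mu})\le\begin{cases}c\,(C\Lambda+\bar\chi)&\text{for 0-1-loss,}\\ cL\,(C\Lambda+\bar\chi)&\text{for log-loss.}\end{cases}$$

*Proof.* See Appendix B. □

For the comparison with (3), sort the ratios $\mathrm p_{\rm te}(x,y)/\sum_s\mathrm p_s(x,y)$, $y\in\mathcal Y$, as $b_1(x)\ge b_2(x)\ge\cdots$. Let $B_2=\max\{1/S,\mathbb E_{\mathrm p_{\rm te}}b_2(x)\}$. Since $B\ge1/S$, we have $B_2\le B$.

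**Corollary 3.2.** *Let $n_s=n$, $t=\infty$, $L_n=\log(2KSn)$, and $\Lambda_n=mL_n+\log(2/\delta)$. There are learners such that, with probability at least $1-\delta$,*

$$R(\hat{\mathrm h})\le R^\infty+\begin{cases}c\sqrt{B_2\Lambda_n/n}&\text{for 0-1-loss,}\\ cL_n\min\big\{B\Lambda_n/n,\ \sqrt{B_2\Lambda_n/n}\big\}&\text{for log-loss.}\end{cases}$$

*Proof.* The uniform rule satisfies a bound if its ratio $B\Lambda_n/n$ or $B_2\Lambda_n/n$ exceeds $1/4$. Otherwise, the following values of $C$ lie in $[1/(Sn),1/2]$, and Theorem 3.1 applies. For the bound with $B$, take $k=0$ and $C=B/n$, so that $\bar\chi=0$. For those with $B_2$, let $k(x)=j(x)$ be a label with the largest ratio. Then $\bar\chi\le B_2/(nC)$, and we take $C=\sqrt{B_2/(n\Lambda_n)}$. □

**Comparison with the existing bound.** Neither $M$ nor the parameters appear in the corollary. For log-loss, the rate improves from $n^{-1/2}$ to $n^{-1}\log^2n$ without assuming a well-specified model. Moreover, $B_2$ can be finite when each instance has a label that is absent from all sources, in which case $B=\infty$.

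## 4 Optimal Rates for Joint Distribution Shifts

This section shows that Theorem 3.1 with the best plan is optimal for every shift, up to logarithms.

### 4.1 Families of shifts

Write $x=(z,x')$, where $x'$ ranges over an infinite standard Borel space. A *shift* is a tuple $\pi=(\pi_{\rm te},\pi_1,\dots,\pi_S)$ of distributions of $(z,y)$. A problem with shift $\pi$ is obtained by choosing a conditional distribution $P(x'|z,y)$ shared by the sources and the testing distribution.

Every joint shift has this form. Indeed, let $x'$ be the original instance, and let $z$ list the values, for all labels, of the densities of $\mathrm p_{\rm te},\mathrm p_1,\dots,\mathrm p_S$ relative to their sum. These densities are functions of $(z,y)$, so the conditional distribution is shared.

Let $\Pi$ be a nonempty convex set of shifts that have the same pooled ratio $r(z,y)$ and are dominated by a common $\sigma$-finite measure. Two cases are of main interest:

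- $\Pi$ is a single shift. The lower bound then applies to each shift separately.
- $\Pi$ contains all dominated shifts compatible with given weights $\alpha_s,\beta_s$. The learner then knows only the weights.

The best attainable excess risk is

$$\mathcal M_\ell=\sup_{\Phi}\ \inf_{\hat{\mathrm h}}\ \sup_{\pi\in\Pi,\,P}\ \big\{\mathbb E R(\hat{\mathrm h})-R^\infty\big\}.$$

Here $\Phi$ ranges over mappings of dimension $m$, and $\hat{\mathrm h}$ over all learners that know $\Phi$ and $\Pi$.

### 4.2 Matching upper and lower bounds

For given $\pi$ and $z$, let $q_y=\pi_{\rm te}(y|z)$, $\nu_y=q_y(1-q_y)$, and $\omega_k=\sum_{y\ne k}\min(q_y,q_k)$. With $y$ and $k$ ranging over $\mathcal Y$, define

$$\psi_{01}(z,C)=\min\Big\{\sum_y\nu_y\rho_y,\ \min_k\Big(\sum_{y\ne k}\nu_y\rho_y+\omega_k\rho_0\Big)\Big\},\tag{7}$$

$$\psi_{\log}(z,C)=\min\Big\{\sum_yq_y1\{r(z,y)>C\},\ \min_k\sum_{y\ne k}q_y(\rho_y+\rho_0)\Big\},\tag{8}$$

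$$\mathcal E_\ell=\inf_{C>0}\Big\{mC+\sup_{\pi\in\Pi}\mathbb E_{\pi_{\rm te}}\psi_\ell(z,C)\Big\}\in[0,1].\tag{9}$$

**Theorem 4.1.** *For all $K,m\ge2$, all sample sizes $n_1,\dots,n_S$ and $0\le t\le\infty$, and every $\Pi$ with $\mathcal E_\ell>0$,*

$$\frac{\mathcal E_{01}}{768}\le\mathcal M_{01}\le c\,\mathcal E_{01}\log\frac{Km}{\mathcal E_{01}},\qquad\frac{\mathcal E_{\log}}{768}\le\mathcal M_{\log}\le c\,\mathcal E_{\log}\log^2\frac{Km}{\mathcal E_{\log}}.$$

*Proof.* See Appendix C. □

**Remarks.** The sources enter (9) only through the pooled ratio, so their number carries no separate cost. The clipping level $C$ is also shared by all instances, whereas the best pivot depends on the instance and on the loss.

### 4.3 Rates for different distribution shifts

**Covariate and label shift.** Under covariate shift, $r$ does not depend on $y$. Then $\psi_{01}$ lies between $\frac12\rho\sum_y\nu_y$ and twice that value, because $\nu_k\le\sum_{y\ne k}\nu_y$. Likewise, $\psi_{\log}$ lies between $(1-\max_yq_y)1\{r>C\}$ and twice that value. Hence $t$ affects $\mathcal E_\ell$ by at most a factor of two. Under a single label shift, $z$ is constant and one pivot serves all instances.

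**Heavy-tailed joint shift.** The next result describes shifts in which, at each instance, one label may be severely under-sampled.

**Corollary 4.2.** *Let $S=1$, $n\ge m$, and let $\Pi$ be a single shift with all $q_y\ge q_{\min}>0$. Suppose that $b_2,\dots,b_K\in[1/b,b]$, and that $\pi_{\rm te}(b_1>u)$ is of order $u^{-a}$ for $u\ge1$, where $0<a<1$. Up to constants that depend only on these conditions, $\mathcal E_\ell$ is given by*

| | $t=0$ | $t\ge n$ |
|---|---|---|
| 0-1-loss | $(m/n)^{a/(1+a)}$ | $(m/n)^{1/2}$ |
| log-loss | $(m/n)^{a/(1+a)}$ | $(m/n)^{(1+a)/(2+a)}$ |

*Proof.* Let $u=nC\ge b$. If $t=0$, every nonzero pivot costs at least $q_{\min}$. So $\psi_{01}$ and $\psi_{\log}$ are of order $\min(1,b_1/u)$ and $1\{b_1>u\}$, and both have mean of order $u^{-a}$. If $t\ge n$, they are of order $1/u$ and $1\{b_1>u\}/u$, with means of order $u^{-1}$ and $u^{-1-a}$. For $u<b$, all means are bounded below by monotonicity. Finally, $\inf_{u\ge b}(um/n+u^{-\gamma})$ is of order $(m/n)^{\gamma/(1+\gamma)}$. □

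The conditions hold, for example, if $z$ is uniform on $[0,1]$, two labels are equally likely given $z$, and training samples of the first are kept with probability $z^{1/a}$. The exponent $(1+a)/(2+a)$ exceeds both $a/(1+a)$ and $1/2$. It is attained by pivoting only where the largest ratio would be clipped.

## 5 Practical Algorithm and Implementation

Bound (3) is logarithmic in $m$, so it can be smaller than Corollary 3.2 when $m$ is large and the parameters have small norm. This section shows that pivots also apply in that regime, within the convex problem of MRCs.

**Proposition 5.1.** *Let $n_s=n\ge4B_2$, $t=\infty$, and $\|\Phi\|_\infty\le M$. Let $k(x)$ be a label with the largest ratio, $C=\sqrt{B_2/(n\log(2m/\delta))}$, $\boldsymbol\tau=\hat PT\Phi$, and $\lambda=cM\sqrt{B_2\log(2m/\delta)/n}$. With probability at least $1-\delta$, every minimizer $\boldsymbol\mu^*$ of*

$$G(\boldsymbol\mu)=-\boldsymbol\tau^{\rm T}\boldsymbol\mu+\mathbb E_{\mathrm p_{\rm te}(x)}\varphi_\ell(\mathbf v)+\lambda\|\boldsymbol\mu\|_1$$

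*satisfies $R(\mathrm h_{\boldsymbol\mu^*})\le\inf_{\boldsymbol\mu}\{F(\boldsymbol\mu)+2\lambda\|\boldsymbol\mu\|_1\}$.*

*Proof.* Apply Lemma B.2 with $\kappa=1$ to the $m$ components of $T\Phi/(2M)$. Since $1-\alpha\le\rho$,

$$\|\boldsymbol\tau-\mathbb E_{\mathrm p_{\rm te}}\Phi\|_\infty\le cM\big(B_2/(nC)+C\log(2m/\delta)\big)\le\lambda.$$

On this event, $F\le G\le F+2\lambda\|\cdot\|_1$. □

**Limitations.** We do not show that the methods of Section 3.2 run in polynomial time, or that Proposition 5.1 attains (9). As in (3), the weights are known. The lower bounds are worst-case over feature mappings. They extend to one-hot mappings of dimension $K^2m$, since $\mathbf e_y\otimes(\Phi(x,1),\dots,\Phi(x,K))$ represents all the scores of $\Phi$.

## 6 Conclusion

We characterized, up to logarithmic factors, the excess risk attainable under any multi-source joint shift with known weights. The optimal methods clip the pooled ratio and use testing instances in place of at most one label per instance. Determining the exact logarithmic factors and attaining the rates efficiently remain open.

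# A Prior Work

**Reweighted approach.** The strongest bounds we know for general joint shifts are (3) and the second-moment bounds of Cortes et al. (2010). Both are of order $n^{-1/2}$ at best, and neither applies to Corollary 4.2. Theorem 3.1 recovers the second-moment dependence: taking $k=0$ and letting $j$ have the smallest ratio gives $\chi\le2r/C$. Clipping is studied by Ionides (2008), and (1) is the balance heuristic of Veach and Guibas (1995).

**Optimal rates for specific shifts.** Ma et al. (2023) treat kernel regression under covariate shift, and Maity et al. (2022) treat label shift with smooth densities. The closest multi-source result is by Harding et al. (2026), who fix the proportions of finitely many observed groups. Their bounds for binary classification differ by a factor that depends on the number of groups and the smallest testing proportion. These works do not cover general joint shifts.

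**Unlabeled instances in place of a label.** Constant pivots come from positive-unlabeled learning (du Plessis et al., 2015; Niu et al., 2016) and its multiclass versions (Zhang et al., 2020). Coudray et al. (2022) and Mansouri and Ben-David (2025) prove binary lower bounds in that setting. To our knowledge, instance-dependent plans, the transfer (6), and the characterization (9) for joint shifts are new.

**Fast rates and proof techniques.** Without shift, Qian et al. (2024) obtain the norm-free expected rate $m\log(n)/n$ for binary log-loss, which is one logarithm better than ours in that case. Vijaykumar (2021) applies the star algorithm to log-loss. Our proofs also use the extraction argument of Dudley (1978), the offset symmetrization of Liang et al. (2015), and Assouad's method (Tsybakov, 2009).

# B Proofs for Section 3

The classes below are continuous in finitely many parameters, so their suprema can be taken over countable subsets. Nets are subsets of the class they cover.

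**Lemma B.1.** *For either loss, any finitely supported distribution $Q$ on $\mathcal X$, and $\eta\in(0,1/2]$, the class $\{\mathrm h_{\boldsymbol\mu}\}$ has an $\eta$-net of log-cardinality at most $cm\log(K/\eta)$ for the distance $\mathbb E_Q\|\mathrm h(\cdot|x)-\mathrm h'(\cdot|x)\|_1$.*

*Proof.* Let $\zeta=\eta/(4K)$. The pattern of $\boldsymbol\mu$ at $x$ is the list of outcomes of the tests $v_y-v_{y'}\ge i\zeta$, for all $y,y'$ and integers $0\le i\le\lceil\zeta^{-2}\rceil$.

Two parameters with the same pattern have the same maximizing labels. For each $y$, their gaps $g_y=\max_{y'}v_{y'}-v_y$ either differ by at most $\zeta$ or are both at least $1/\zeta$. Hence $e^{-g_y}$ and $\min(g_y,1)$ each differ by at most $\zeta$.

The softmax normalizes $(e^{-g_y})_y$, whose sum is at least $1$. The projection is unchanged if $\mathbf v$ is replaced by $(-\min(g_y,1))_y$, and it is 1-Lipschitz in the Euclidean norm. In both cases, the two rules are within $2K\zeta=\eta/2$ in 1-norm at $x$.

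Now take $N\ge2$ rules at pairwise distances greater than $\eta$. Each pair differs by more than $\eta/2$ on a set of $Q$-probability at least $\eta/4$. By a union bound over random draws, some $J=\lceil(8/\eta)\log N\rceil$ instances give distinct patterns to all $N$ parameters.

These patterns consist of $U\le JK^2(\zeta^{-2}+2)$ tests. The sets $\{(\mathbf a,b):\mathbf a^{\rm T}\boldsymbol\mu\ge b\}$ have VC dimension at most $m+1$, so Sauer's lemma gives $N\le(e\max\{1,U/(m+1)\})^{m+1}$. Thus $u=\log N/(m+1)$ satisfies $u\le c\log(K/\eta)+\log\max(1,u)$, which implies $u\le c\log(K/\eta)$. A maximal separated set is a net. □

**Lemma B.2.** *Let $C\le1/2$ and $\kappa\in(0,1]$. Let $\mathcal F$ be a class of functions into $[-1,1]$ that has a $C$-net in $L_1(Q)$ of size at most $e^H$ for every finitely supported distribution $Q$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

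$$|\hat Pf-\bar P(\alpha f)|\le\kappa\bar P(\rho f^2)+cC\big(H+\log(2/\delta)\big)/\kappa.$$

*Proof.* If $t=\infty$, the testing part contributes to neither side and can be omitted. For $a\in(0,1/2]$, let $\lambda=a/C$ and

$$Z=\sup_f\big\{\hat Pf-\bar P(\alpha f)-a\hat P(\rho f^2)-a\bar P(\alpha\rho f^2)\big\}.$$

Write the population terms as expectations over an independent copy of the samples. Exchanging a sample with its copy leaves the sum of the quadratic terms unchanged. Jensen's and the Cauchy–Schwarz inequalities then give

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_f\sum_i\big(\varepsilon_i\beta_if_i-\lambda\beta_i^2f_i^2\big)\Big),$$

where $\beta_i=\beta(\xi_i)$, $f_i=f(\xi_i)$, and the $\varepsilon_i$ are independent random signs.

For fixed $f$ and samples, the exponential has mean at most $1$ over the signs. Let $W=\sum_i\beta_i$, and take a net for $Q$ proportional to $\sum_i\beta_i\delta_{\xi_i}$. Passing to the net changes the sum by at most $(1+2a)CW\le2CW$. Since $e^{2\beta_i}\le1+4\beta_i$ and $\mathbb EW\le2$,

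$$\mathbb Ee^{\lambda Z}\le e^H\mathbb Ee^{2W}\le e^{H+8}.$$

Hence $Z\le\Gamma/a$ with probability at least $1-\delta/3$, where $\Gamma=C(H+8+\log(3/\delta))$.

Apply this with $a=1/2$ to the functions $g=\rho f^2/2$, which have nets of the same size and satisfy $\rho g^2\le g$. This gives $\hat P(\rho f^2)\le3\bar P(\rho f^2)+8\Gamma$. Applying it to $\mathcal F$ and $-\mathcal F$ with $a=\kappa/4$ completes the proof. □

***Proof of Theorem 3.1 for 0-1-loss.*** Let $\iota(x,y)=\sum_{y'}\mathrm g_{\boldsymbol\mu}(y'|x)A(y',y)$ and $I_{\boldsymbol\mu}=\mathbb E_{\mathrm p_{\rm te}}\iota$. Row $y$ of $A$ sums to at most $\chi(x,y)$. By (6),

$$R(\mathrm g^\gamma_{\boldsymbol\mu})=R(\mathrm g_{\boldsymbol\mu})-\gamma I_{\boldsymbol\mu}+\gamma O_{\boldsymbol\mu},\qquad\text{where }0\le O_{\boldsymbol\mu}\le\bar\chi.\tag{10}$$

Also $R(\mathrm g_{\boldsymbol\mu})\le R(\mathrm h_{\boldsymbol\mu})+\bar\chi$, because $\chi\ge1\{y\ne j\}$ where $\theta=1$.

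Let $f_{\boldsymbol\mu}$ be the image under $T$ of $\mathrm g_{\boldsymbol\mu}^{1/4}(y|x)-1\{y=j(x)\}$, and let $u=1-\mathrm g_{\boldsymbol\mu}(j|x)$. No probability leaves $j$, so $|f_{\boldsymbol\mu}(x,y)|\le2u$ and $|f_{\boldsymbol\mu}(x,0)|\le u$. For $(x,y)\in\mathcal X\times\mathcal Y$ we have the following bounds.

- The term $\rho_y|f_{\boldsymbol\mu}(x,y)|$ vanishes if $y=k$. It is at most $2\theta u\le2\iota$ if $y=j\ne k$, and at most $2\rho_y$ otherwise.
- If $k=0$, the term $\rho_0|f_{\boldsymbol\mu}(x,0)|$ vanishes.
- If $k=j$, that term is at most $\theta u$. This is at most $\iota$ for $y=j$, and at most $\theta$ otherwise.
- If $k\notin\{0,j\}$, no probability enters $k$, so that term is at most $\rho_0\mathrm g_{\boldsymbol\mu}(k|x)$. This is at most $\iota$ for $y\in\mathcal N$, and at most $\rho_0$ otherwise.

By (5), these bounds give $\bar P(\rho|f_{\boldsymbol\mu}|)\le3I_{\boldsymbol\mu}+2\bar\chi$.

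Next, $\alpha<1$ implies $\rho=1$. At $(x,0)$ this forces $k=0$, and at $(x,j)$ with $j\ne k$ it forces $u=0$. In both cases $f_{\boldsymbol\mu}$ vanishes there. Thus $\bar P((1-\alpha)|f_{\boldsymbol\mu}|)\le2\bar\chi$.

The rule $\mathrm g_{\boldsymbol\mu}^{1/4}(\cdot|x)$ is the image of $\mathrm h_{\boldsymbol\mu}(\cdot|x)$ under a stochastic matrix that does not depend on $\boldsymbol\mu$. By Lemma B.1, Lemma B.2 applies to $\{f_{\boldsymbol\mu}/2\}$ with $H=cmL$. Taking $\kappa=1/12$, we obtain for all $\boldsymbol\mu$

$$|\hat Pf_{\boldsymbol\mu}-\bar Pf_{\boldsymbol\mu}|\le I_{\boldsymbol\mu}/4+\epsilon,\qquad\epsilon=3\bar\chi+cC\Lambda.$$

Up to terms that do not depend on $\boldsymbol\mu$, $\hat R(\mathrm g_{\boldsymbol\mu}^{1/4})$ is $-\hat Pf_{\boldsymbol\mu}$ and $R(\mathrm g_{\boldsymbol\mu}^{1/4})$ is $-\bar Pf_{\boldsymbol\mu}$. Using (10) and the choice of $\hat{\boldsymbol\mu}$, for every $\boldsymbol\mu$,

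$$\begin{aligned}R(\hat{\mathrm h})&\le R(\mathrm g_{\hat{\boldsymbol\mu}}^{1/4})-I_{\hat{\boldsymbol\mu}}/4+\bar\chi/4\\&\le R(\mathrm g_{\boldsymbol\mu}^{1/4})+I_{\boldsymbol\mu}/4+\bar\chi/4+2\epsilon+C\\&\le R(\mathrm h_{\boldsymbol\mu})+3\bar\chi/2+2\epsilon+C.\qquad\square\end{aligned}$$

***Proof of Theorem 3.1 for log-loss.*** Since $-\log(1-C)\le2C$, (4) gives

$$R(\mathrm g_{\boldsymbol\mu})\le R(\mathrm h_{\boldsymbol\mu})+2C+L\bar\chi.\tag{11}$$

Let $\mathcal G$ be the set of mixtures of two rules $\mathrm g_{\boldsymbol\mu}$. Their losses lie in $[0,L]$. For $\mathrm h,\mathrm h'\in\mathcal G$, let $f=\ell_{\mathrm h}-\ell_{\mathrm h'}$ and $d(\mathrm h,\mathrm h')^2=\mathbb E_{\mathrm p_{\rm te}}f^2/(12L)$.

The quantity $\rho_y(Tf(x,y))^2+\rho_0(Tf(x,0))^2$ is at most $f(x,y)^2$ if $k\in\{0,y\}$, and at most $4L^2\chi(x,y)$ otherwise. If $\alpha(x,0)<1$, then $\rho_0=1$, and $Tf(x,0)=0$ because all rules agree where $k\ne0$. Therefore

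$$\bar P\big(\rho(Tf)^2\big)\le\mathbb E_{\mathrm p_{\rm te}}f^2+4L^2\bar\chi,\qquad\bar P\big((1-\alpha)|Tf|\big)\le2L\bar\chi.$$

The logarithm is $(K/C)$-Lipschitz on $[C/K,1]$. We cover the four parameters in $f$ by Lemma B.1, and the two mixing coefficients by a grid, both at scale $C^2/(8K)$. This shows that $\{Tf/(2L)\}$ satisfies Lemma B.2 with $H=cmL$. Taking $\kappa=1/30$, we obtain for all $\mathrm h,\mathrm h'\in\mathcal G$

$$|\hat R(\mathrm h)-\hat R(\mathrm h')-R(\mathrm h)+R(\mathrm h')|\le\tfrac15d(\mathrm h,\mathrm h')^2+\epsilon,\qquad\epsilon=cL(C\Lambda+\bar\chi)\ge C.\tag{12}$$

The midpoint $\bar{\mathrm h}=(\mathrm h+\mathrm h')/2$ has loss $(\ell_{\mathrm h}+\ell_{\mathrm h'})/2-\log\cosh(f/2)$. Integrating $\tanh u\ge u/(1+u)$ gives $\log\cosh(f/2)\ge f^2/(8+4|f|)\ge f^2/(12L)$. Moreover, $d(\bar{\mathrm h},\mathrm h)$ and $d(\bar{\mathrm h},\mathrm h')$ are at most $d(\mathrm h,\mathrm h')$. So whenever $\bar{\mathrm h}\in\mathcal G$, (12) implies

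$$\hat R(\bar{\mathrm h})\le\tfrac12\big(\hat R(\mathrm h)+\hat R(\mathrm h')\big)-\tfrac45d(\mathrm h,\mathrm h')^2+\epsilon.$$

The midpoints of $(\hat{\mathrm g},\hat{\mathrm h})$ and $(\hat{\mathrm g},\mathrm g_{\boldsymbol\mu})$ both belong to the set over which $\hat{\mathrm h}$ is chosen. Together with $\hat R(\hat{\mathrm g})\le\hat R(\mathrm g_{\boldsymbol\mu})+\epsilon$, this gives

$$\hat R(\hat{\mathrm h})-\hat R(\mathrm g_{\boldsymbol\mu})\le5\epsilon-\tfrac45\max\{d(\hat{\mathrm g},\hat{\mathrm h})^2,d(\hat{\mathrm g},\mathrm g_{\boldsymbol\mu})^2\}\le5\epsilon-\tfrac15d(\hat{\mathrm h},\mathrm g_{\boldsymbol\mu})^2.$$

By (12), $R(\hat{\mathrm h})\le R(\mathrm g_{\boldsymbol\mu})+6\epsilon$ for every $\boldsymbol\mu$. The result follows from (11). □

# C Proofs for Section 4

***Proof of the upper bounds in Theorem 4.1.*** Let $C=2\mathcal E_\ell/m$. If $C>1/2$, then $\mathcal E_\ell>1/2$ and the uniform rule suffices, so assume $C\le1/2$. Some $C_0$ makes the expression in (9) at most $2\mathcal E_\ell$, and necessarily $C_0\le C$. Since $\psi_\ell$ is nonincreasing in $C$, we have $\sup_\pi\mathbb E\psi_\ell(z,C)\le2\mathcal E_\ell$.

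We first show that each $\pi$ has a plan with $\sum_yq_y\chi(z,y)\le8\psi_\ell(z,C)$. Let $k$ attain the minimum in (7) or (8), with $k=0$ whenever the first term attains it. For log-loss, this gives the claim.

For 0-1-loss, let $j$ be the label with $q_j>1/2$ if there is one. Otherwise, let $j$ minimize $\rho_y$ over $\mathcal Y\setminus\{k\}$. If $k\notin\{0,j\}$, let $\mathcal N=\{y:q_y>q_k\}$.

This plan is admissible. If $k\ne0$, then $\rho_0\omega_k<\nu_k$, while $\omega_k\ge\nu_k$ and $\omega_k\ge|\mathcal N|q_k$. So $\rho_0<1$ and $\rho_0|\mathcal N|<1$. The three terms of (5) have the following means under $\mathbf q$.

- The first is at most $2\psi_{01}$, since $q_y\le2\nu_y$ for $y\ne j$.
- The second is $\theta(1-q_j)\le4\psi_{01}$. Indeed, it equals $\rho_0\omega_k$ if $j=k$. It is at most $2\nu_j\rho_j$ if $j\ne k$ and $q_j>1/2$. Otherwise it is at most $\rho_j\le2\sum_{y\ne k}q_y\rho_y$.
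- The third is present only if $k\notin\{0,j\}$, and then $q_k\le1/2$. It equals $\rho_0(q_k+\omega_k)\le2\psi_{01}$, since $\omega_k\ge\min(q_k,1-q_k)$.

We next find one plan for all of $\Pi$. We use the following case of the theorem of Fan (1953): for a function on a product of convex sets that is affine in each argument and continuous in the first, minimum and supremum can be exchanged if the first set is compact and Hausdorff.

At each $z$, a plan chooses from the same finite set of options. Randomized plans therefore form a convex weak-* compact subset of a finite power of $L_\infty$. Their expected cost is affine in $\pi$. It is also affine and weak-* continuous in the plan, because $\chi$ is bounded. Hence some randomized plan has $\bar\chi\le16\mathcal E_\ell$ for all $\pi\in\Pi$.

To run this plan, append an independent uniform variable to every instance. This changes neither $r$ nor $R^\infty$, and it makes the plan deterministic. Averaging the output over that variable does not increase the risk, by convexity. The learner does not depend on $\delta$, so integrating Theorem 3.1 over $\delta$ proves both bounds. □

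The lower bounds are built from small two-point problems. Fix $z$ and $C$. A *cell* consists of a mass $\mathbf w\in\mathbb R_+^K$ and a perturbation $\mathbf d\in\mathbb R^K$. Write $w_0=w(\mathcal Y)$ and $d_0=d(\mathcal Y)$. The *size* of the cell is $\Delta=\frac12\sum_{y=0}^K|d_y|$.

For a distribution $\mathrm h$ on $\mathcal Y$, let $\mathrm{reg}(\mathrm h,\mathbf w)$ be $\sum_{y\in\mathcal Y}w_y\ell_{\mathrm h}(y)$ minus its minimum over $\mathrm h$. A cell is *hard* if

$$|d_y|\le\rho_yw_y\quad\text{for }y=0,\dots,K,\tag{13}$$

$$\mathrm{reg}(\mathrm h,\mathbf w+\mathbf d)+\mathrm{reg}(\mathrm h,\mathbf w-\mathbf d)\ge\Delta/2\quad\text{for all }\mathrm h.\tag{14}$$

Nonnegative multiples of hard cells are hard.

**Lemma C.1.** *There is a list of at most $K^3$ hard cells, measurable in $z$, whose masses sum to at most $2\mathbf q$ componentwise and whose sizes sum to at least $\psi_\ell(z,C)/4$.*

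*Proof.* Assume $\psi_\ell>0$, and omit below any cell of size zero. The constructions use finitely many comparisons, so they are measurable. We use the fact that nonnegative numbers $u_y$ can be split into two groups, each with sum at least $(\sum_yu_y-\max_yu_y)/2$. To obtain such a split, add each number in turn to the lighter group.

*0-1-loss.* Suppose that $w_a=w_j=\max_{y\in\mathcal Y}w_y$ for some $j\ne a$, and that $\mathbf d$ is $\Delta\mathbf e_a$ or $\Delta(\mathbf e_a-\mathbf e_b)$. The two regrets are then at least $\Delta(1-\mathrm h(a))$ and $\Delta\mathrm h(a)$, so (14) holds. All cells below have this form.

Let $u_y=\nu_y\rho_y$, and let $k$ maximize $u_y$. By (7), $\psi_{01}\le\Sigma_1+\Sigma_2$, where $\Sigma_1=\sum_{y\ne k}u_y$ and $\Sigma_2=\min(u_k,\rho_0\omega_k)$. It suffices to build lists of total sizes $\Sigma_1/2$ and $\Sigma_2$, and keep the larger.

For the first list, split $\mathcal Y$ into $\mathcal A$ and $\mathcal B$ with $u(\mathcal A),u(\mathcal B)\ge\Sigma_1/2$. For each pair $\{a,b\}$ with one label in each part, let

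$$\Delta_{ab}=\frac{\Sigma_1u_au_b}{2u(\mathcal A)u(\mathcal B)}.$$

These numbers sum to $\Sigma_1/2$, and those involving $y$ sum to at most $u_y$. Name the labels of the pair so that $\rho_a\le\rho_b$. For each $j\ne a$, include $\Delta_{ab}q_j/(1-q_a)$ times the cell

$$\mathbf w=\frac{\mathbf e_a+\mathbf e_j}{\rho_a}+1\{j\ne b\}\frac{\mathbf e_b}{\rho_b},\qquad\mathbf d=\mathbf e_a-\mathbf e_b.$$

This cell satisfies (13). In the roles of $a$ and $b$, label $y$ receives total mass at most $\nu_y$. In the role of $j$, it receives at most $\sum_a\nu_aq_y/(1-q_a)\le q_y$.

For the second list, include for each $j\ne k$ the cell

$$w_j=q_jq_k,\qquad w_y=q_j\min(q_y,q_k)\ \text{ for }y\ne j,\qquad\mathbf d=\frac{q_j\Sigma_2}{1-q_k}\mathbf e_k.$$

We have $d_k\le\rho_kw_k$ because $\Sigma_2\le u_k$. Since $\omega_k\le1-q_k$, we also have $w_0\ge q_j(q_k+\omega_k)\ge q_j\omega_k/(1-q_k)$, so $d_0\le\rho_0w_0$. The sizes sum to $\Sigma_2$, and the masses to at most $2\mathbf q$.

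*Log-loss.* Suppose that a set $\mathcal A$ has $w(\mathcal A)=d(\mathcal A)=\Delta$, and that $w_0+d_0\le3(w_0-d_0)$. Let $v=\sqrt{(w_0+d_0)\mathrm h(\mathcal A)}$. Since $\mathrm{KL}(\mathrm p\|\mathrm h)\ge(\sqrt{\mathrm p(\mathcal A)}-\sqrt{\mathrm h(\mathcal A)})^2$, the two regrets sum to at least $(\sqrt{2\Delta}-v)^2+v^2/3\ge\Delta/2$. So (14) holds.

Let $\mathcal S=\{y\in\mathcal Y:r(z,y)>C\}$, on which $\rho_y=1$. Let $k$ maximize $q_y$ over $\mathcal S$, and let $u_y=q_y\rho_y$. Define

$$\Sigma_1=q(\mathcal S)-q_k,\qquad\Sigma_2=\min\Big(q_k,\sum_{y\ne k}u_y\Big),\qquad\Sigma_3=\min\big(q_k,\rho_0(1-q_k)\big).$$

Then $\psi_{\log}\le\Sigma_1+\Sigma_2+\Sigma_3$. This follows from the first term of (8) if $\Sigma_2$ or $\Sigma_3$ equals $q_k$, and from the second term otherwise. It suffices to build single cells of sizes $\Sigma_1/2$, $\Sigma_2$, and $\Sigma_3$, and keep the largest.

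For $\Delta=\Sigma_1/2$, split $\mathcal S$ into $\mathcal A$ and $\mathcal B$ with $q(\mathcal A),q(\mathcal B)\ge\Delta$. For $\Delta=\Sigma_2$, let $\mathcal A=\{k\}$ and $\mathcal B=\mathcal Y\setminus\{k\}$. In both cases, set

$$w_y=d_y=\frac{\Delta q_y}{q(\mathcal A)}\ \text{ on }\mathcal A,\qquad w_y=q_y,\quad d_y=-\frac{\Delta u_y}{u(\mathcal B)}\ \text{ on }\mathcal B,$$

and set the other entries to zero. Then $d_0=0$, and (13) follows from $\Delta\le u(\mathcal B)$.

For $\Delta=\Sigma_3$, let $\mathcal A=\{k\}$, $\mathbf d=\Delta\mathbf e_k$, $w_k=\Delta$, and $w_y=q_y$ for $y\ne k$. Then $d_0\le\rho_0(1-q_k)=\rho_0(w_0-d_0)$, which gives both (13) and $w_0+d_0\le3(w_0-d_0)$. All three cells have mass at most $\mathbf q$. □

***Proof of the lower bounds in Theorem 4.1.*** Let $C=\mathcal E_\ell/(3m)$ and $m'=m-1$. By (9), some $\pi\in\Pi$ has $\mathbb E\psi_\ell(z,C)\ge mC$. Its cells from Lemma C.1 have expected total size at least $mC/4$.

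Multiply these cells by a common factor, at most $1/4$, so that their expected total size is $\bar\Delta=m'C/16$. Add one cell with $\mathbf d=\mathbf 0$ so that the masses sum exactly to $\mathbf q$. Denote the resulting cells by $(\mathbf w_l,\mathbf d_l)$.

*Distributions.* Let $x'=(l,i,e)$, with $i\in\{1,\dots,m'\}$ and $e\in\{\pm1\}$. For $\boldsymbol\sigma\in\{\pm1\}^{m'}$, define

$$P_{\boldsymbol\sigma}(l,i,e\,|\,z,y)=\frac{w_{l,y}+e\sigma_id_{l,y}}{2m'q_y},$$

and use a fixed distribution if $q_y=0$. By (13), these are probability distributions, and they do not depend on $\boldsymbol\sigma$ where $r=0$. If $t=\infty$, then $d_{l,0}=0$, so $\mathrm p_{\rm te}(x)$ does not depend on $\boldsymbol\sigma$ either.

*Feature mapping.* For 0-1-loss, let $\mathbf v_l^\pm$ be the indicator of a largest component of $\mathbf w_l\pm\mathbf d_l$, so that $\varphi_{01}(\mathbf v_l^\pm)=1$. For log-loss, fix $\eta\in(0,1/2]$ and let

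$$\mathbf v_l^\pm=\log\Big((1-\eta)\frac{\mathbf w_l\pm\mathbf d_l}{w_{l,0}\pm d_{l,0}}+\frac\eta K\Big),$$

with value $\mathbf 0$ if the denominator vanishes.

At $x=(z,l,i,e)$, let component $m$ of $\Phi(x,\cdot)$ be $(\mathbf v_l^++\mathbf v_l^-)/2$, let component $i$ be $e(\mathbf v_l^+-\mathbf v_l^-)/2$, and let the others be zero. This mapping does not depend on $\boldsymbol\sigma$. The parameter $(\boldsymbol\sigma,1)$ gives the scores $\mathbf v_l^{e\sigma_i}$, so $R^\infty$ exceeds the Bayes risk by at most $2\eta$.

*Information in the samples.* Let $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ in one coordinate. The squared Hellinger distance $H^2=\int(\sqrt{\mathrm p}-\sqrt{\mathrm p'})^2$ is subadditive over independent samples. On $\{r>0\}$ we have $\sum_sn_s\pi_s=\pi_{\rm te}/r$, and $t=1/r(z,0)$. Hence the two laws of the data satisfy

$$H^2\le\frac1{m'}\,\mathbb E_{\pi_{\rm te}(z)}\sum_l\ \sum_{\substack{0\le y\le K\\ r(z,y)>0}}\frac{\big(\sqrt{w_{l,y}+d_{l,y}}-\sqrt{w_{l,y}-d_{l,y}}\big)^2}{r(z,y)}.$$

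By (13), each nonzero numerator is at most $2d_{l,y}^2/w_{l,y}\le2\rho_y|d_{l,y}|$. Since $\rho/r\le1/C$, we get $H^2\le4\bar\Delta/(m'C)=1/4$. The total variation distance is therefore at most $1/2$.

*Averaging.* The excess of $R(\mathrm h)$ over the Bayes risk is $\sum_iG_i(\mathrm h,\sigma_i)$, where

$$G_i(\mathrm h,\sigma_i)=\frac1{2m'}\,\mathbb E_{\pi_{\rm te}(z)}\sum_{l,e}\mathrm{reg}\big(\mathrm h(\cdot|z,l,i,e),\ \mathbf w_l+e\sigma_i\mathbf d_l\big)\ge0.$$

By (14), $G_i(\mathrm h,1)+G_i(\mathrm h,-1)\ge\bar\Delta/(2m')$ for every $\mathrm h$. Integrate this inequality against the minimum of two laws that differ only in $\sigma_i$, which has mass at least $1/2$. For every learner, the average of $\mathbb EG_i(\hat{\mathrm h},\sigma_i)$ over $\boldsymbol\sigma$ is then at least $\bar\Delta/(8m')$.

Summing over $i$, some $\boldsymbol\sigma$ satisfies

$$\mathbb ER(\hat{\mathrm h})-R^\infty\ge\frac{\bar\Delta}8-2\eta\ge\frac{mC}{256}-2\eta=\frac{\mathcal E_\ell}{768}-2\eta.$$

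Letting $\eta\to0$ in the supremum over $\Phi$ completes the proof. □
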